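# Limits of the super-optimal rate of convergence for Gaussian functional valued processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how rough the curves of a functional regressor observed on $[0,T]$ can be if the regression function is to be estimated with mean-square error $\mathcal O(1/T)$. The regressor is a jointly continuous Gaussian field, stationary in time, with the same temporal variogram at all sites. Let $\lambda_k$ be the eigenvalues of its spatial covariance. We show that the minimax rate $1/T$ requires $\sum_k\sqrt{\lambda_k}<\infty$. For invariant laws on a compact homogeneous space, this condition is also sufficient for some such field to give the rate $1/T$. When $\lambda_k\sim ck^{-a}$ with $1<a\le2$, we prove a logarithmic lower bound. Under a mixing condition, and on the Cameron–Martin unit ball, an estimator using only integer times attains this bound with the exact constant. For Gaussian regressors with independent scores in a Banach space, the criterion for the rate $1/T$ is unconditional convergence.

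**Keywords:** Regression estimation; Functional variables; Minimax lower bounds; Gaussian fields; Hitting probabilities.

## 1 Introduction

Castellana and Leadbetter (1986) discovered that irregular paths observed in continuous time allow non-parametric estimation at the parametric rate. In finite dimension this phenomenon is well understood (see Bosq (1997) and, for intermediate minimax rates, Blanke and Bosq (2000)). The possible gain is much larger for functional regressors, because the rates for independent curves are typically logarithmic (Mas (2012), Chowdhury and Chaudhuri (2016)). Chesneau and Maillot (2013) proved that the kernel estimator has mean-square error $\mathcal O(1/T)$ in a semi-metric space, under a hypothesis (H2) on joint small ball probabilities. Maillot and Chesneau (2021) also study the continuous time functional model. The theorem of 2013 does not say which laws of curves are compatible with (H2), and the regressor simulated there moves along a one-dimensional set.

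We address this question for Gaussian fields $X_t(u)$ that are continuous in $(t,u)$ and stationary in $t$. We assume a mild homogeneity condition, which all space-time stationary fields satisfy. Irregularity in the time $t$ helps, but irregularity in the site $u$ turns out to be an obstruction that no temporal covariance can overcome. Take for instance a Matérn spatial covariance of smoothness $\nu$ on $[0,1]^d$.

- If $\nu>d/2$, some continuous stationary field satisfies (H2) and gives the rate $1/T$ on an infinite dimensional compact set.
- If $\nu\le d/2$, then for every continuous stationary field and at every point, the minimax risk over $\eta$-Hölder regression functions is at least of order $(\ln T)^{-2\eta\nu/d}$.

To our knowledge, neither this obstruction nor its sharpness was known. The lower bounds for functional data cited above concern independent curves, and hitting estimates such as those of Nualart and Viens (2013) concern a fixed finite dimension. Our main tool is a dimension-free inequality for a stationary Gaussian vector process evaluated at an arbitrary random time (Lemma 5.2). Its proof combines Dudley's chaining with relative entropy, an idea found in Audibert and Bousquet (2007) and Asadi *et al.* (2018). The new step is to run the chain on covariance matrices in the nuclear norm, using the commutativity of time shifts.

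Section 2 describes the model and Section 3 states the results. Section 4 gives examples and Section 5 contains the proofs.

## 2 Problem and assumptions

Let $(\mathcal E,\|\cdot\|_{\mathcal E})$ be a separable Banach space. Distances are measured with a continuous norm $\|\cdot\|$ on $\mathcal E$, and $\mathcal B(x,h):=\{y\in\mathcal E:\|y-x\|\le h\}$. A *regressor* is a centred stationary Gaussian process $(X_t)_{t\in\mathbb R}$ with continuous paths in $\mathcal E$. It is *1-dependent* if $(X_t)_{t\le0}$ and $(X_t)_{t\ge1}$ are independent. We denote by $\mathcal C$ the unit ball of the Cameron–Martin space of $X_0$, which is compact in $\mathcal E$.

We call the regressor a *field* in the following case: $\mathcal E=C(M)$, where $M$ is a compact metric space with a probability measure $du$ of full support, and $\|\cdot\|$ is the norm of $L^2(du)$. Then $\lambda_1\ge\lambda_2\ge\dots$ are the positive eigenvalues of the covariance operator of $X_0$, and $e_k$ are corresponding orthonormal eigenfunctions.

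We observe $(X_t,Y_t)_{t\in[0,T]}$, where $Y_t=r(X_t)+\varepsilon_t$. Fix $\eta\in(0,1]$ and $L>0$.

**(A1)** We have $|r|\le1$ and $|r(y)-r(z)|\le L\|y-z\|^\eta$ for all $y,z$.

**(A2)** The pair $(X,\varepsilon)$ is stationary and $\varepsilon$ has continuous paths. Under its conditional law given $X$, almost surely, $\varepsilon$ is centred and $|\mathbb E(\varepsilon_s\varepsilon_t\mid X)|\le e^{-|s-t|}$ for all $s,t$.

For a given regressor, the minimax risk at $x\in\mathcal E$ is
$$R_T(x):=\inf_{\hat r}\ \sup_{(r,\varepsilon)}\ \mathbb E(\hat r-r(x))^2,$$
where $(r,\varepsilon)$ satisfies (A1)–(A2). The estimator may depend on the law of $X$.

The hypothesis of Chesneau and Maillot (2013), on a set of points $x$, is the following.

**(H2)** There are a positive function $\phi$, constants $\beta_1,\beta_2>0$ and an integrable function $g_0$ on $(0,\infty)$ such that, for these $x$, all small $h$ and all $t>0$,
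$$\beta_1\phi(h)\le\mathbb P(X_0\in\mathcal B(x,h))\le\beta_2\phi(h),$$
$$\big|\mathbb P(X_0,X_t\in\mathcal B(x,h))-\mathbb P(X_0\in\mathcal B(x,h))^2\big|\le g_0(t)\phi(h)^2.$$

Our lower bounds for fields use one more assumption.

**(A3)** There are $u_0\in M$ and $c_0>0$ such that $\mathbb E\|X_t-X_0\|^2\le c_0\,\mathbb E(X_t(u_0)-X_0(u_0))^2$ for all $t$.

**Comments:** (A1)–(A2) imply hypotheses (H1), (H3) and (H4) of Chesneau and Maillot, with $\Psi$ the identity. Our lower bounds therefore apply to their model. As in their proof, balls are taken in the ambient space.

(A3) holds with $c_0=1$ when the temporal variogram is the same at all sites. This covers the restrictions to $M\subset\mathbb R^d$ of stationary fields on $\mathbb R\times\mathbb R^d$, and invariant fields on tori and spheres. It requires no separability, reversibility or mixing.

## 3 Results

The first theorem locates the threshold for the super-optimal rate.

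**Theorem 3.1**

*(i) Let $X$ be a field satisfying (A3), with $\sum_k\sqrt{\lambda_k}=\infty$. Then, at every $x\in C(M)$, (H2) fails and*
$$\lim_{T\to\infty}T\,R_T(x)=\infty .$$

*(ii) Suppose that a compact group acts continuously and transitively on $M$ and preserves $du$. Let $\mu$ be an invariant centred Gaussian law on $C(M)$ with $\sum_k\sqrt{\lambda_k}<\infty$. Then there is an invariant 1-dependent field with marginal law $\mu$ such that*
$$\sup_{x\in\mathcal C}R_T(x)=\mathcal O(1/T).$$
*This field satisfies (A3). It satisfies (H2) on $\mathcal C$ with $g_0(t)=t^{-1/2}\mathbb I_{t<1}$, and this remains true if $\|\cdot\|$ is replaced by any continuous semi-norm on $C(M)$.*

In case (ii), the theorem of Chesneau and Maillot applies, so their kernel estimator with $h_T^\eta=\mathcal O(1/T)$ has error $\mathcal O(1/T)$. No regressor has a smaller minimax order, by Lemma 5.1(a). On a torus, $\sum\sqrt{\lambda_k}<\infty$ means that the curves almost surely have absolutely convergent Fourier series.

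For power-law spectra beyond the threshold, the whole benefit of continuous time disappears.

**Theorem 3.2** *Let $X$ be a field satisfying (A3), with $\lambda_k\sim ck^{-a}$, $c>0$ and $1<a\le2$. Set*
$$D:=\frac{a-1}{2}\left(\frac{\pi c^{1/a}}{a\sin(\pi/a)}\right)^{a/(a-1)},\qquad h_T:=\left(\frac{D}{\ln T}\right)^{(a-1)/2}.$$

*(i) For every $x\in C(M)$, we have $R_T(x)\ge(1-o(1))L^2h_T^{2\eta}$. This holds even if the noise is known to be zero.*

*(ii) Suppose also that $x\in\mathcal C$ and that the maximal correlations between $X_0$ and $X_i$, $i\in\mathbb N$, are summable. Fix $\gamma>0$. Let $\tilde r_T$ be the mean of the $Y_i$ over the integers $1\le i\le T$ with $X_i\in\mathcal B(x,(1+\gamma)h_T)$, and $\tilde r_T=0$ if there is none. Its maximal risk is at most $(1+o(1))(1+\gamma)^{2\eta}L^2h_T^{2\eta}$. Hence*
$$R_T(x)\sim L^2\left(\frac{D}{\ln T}\right)^{\eta(a-1)}.$$

The last theorem replaces (A3) by independence of the scores and holds in any $\mathcal E$. Throughout, $g_1,g_2,\dots$ are independent standard normal variables. Let $(v_k)$ be a sequence in $\mathcal E$ with continuous biorthogonal functionals, such that $\sum g_kv_k$ converges almost surely. A regressor has *independent scores along $(v_k)$* if $X_t=\sum_k\xi_k(t)v_k$, where the $\xi_k$ are independent centred stationary Gaussian processes of variance one.

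**Theorem 3.3** *For such a sequence $(v_k)$, the following statements are equivalent.*

*(a) The series $\sum_kv_k$ converges unconditionally in $\mathcal E$.*

*(b) Some 1-dependent regressor with independent scores along $(v_k)$ satisfies $\sup_{x\in\mathcal C}R_T(x)=\mathcal O(1/T)$.*

*(c) Some regressor with independent scores along $(v_k)$ satisfies $\liminf_{T\to\infty}TR_T(x)<\infty$ at some $x\in\mathcal E$.*

## 4 Examples

**Matérn fields.** Let $M=[0,1]^d$, and let the spatial covariance be Matérn with smoothness $\nu$. By Widom (1963), $\lambda_k\sim ck^{-1-2\nu/d}$. If $\nu\le d/2$, Theorem 3.2 gives a lower bound of order $(\ln T)^{-2\eta\nu/d}$ for every continuous space-time stationary field.

Now let $\nu>d/2$. On $M$, the covariance coincides with a stationary covariance on a larger torus whose Fourier coefficients are $\mathcal O((1+|n|^2)^{-\nu-d/2})$ (Bachmayr *et al.* (2018), Theorem 2.3 and (32)). Their square roots are summable. Apply Theorem 3.1(ii) on this torus with the semi-norm of $L^2(M)$, and restrict the field to $M$. We obtain a space-time stationary field satisfying (H2) on $\mathcal C$, and Lemma 5.1 gives the rate $1/T$ there.

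**Brownian curves.** Let $X_0$ be a Brownian motion on $[0,1]$. Then $\lambda_k=(\pi(k-\frac12))^{-2}$ and $D=1/8$. Since $e_k(1)^2=2$, every field with independent Karhunen–Loève scores satisfies (A3) with $u_0=1$.

The series $\sum\sqrt{\lambda_k}e_k$ converges unconditionally in $L^2$. The series of Schauder functions in Lévy's construction converges unconditionally in $C[0,1]$, since those of level $j$ have non-overlapping supports and height $\mathcal O(2^{-j/2})$. Theorems 3.2 and 3.3 give the following table, in which the marginal law and the $L^2$ distance are the same in all rows.

| Paths continuous in | Independent scores along | $R_T(x)$ for $x\in\mathcal C$ |
|---|---|---|
| $C[0,1]$ | Karhunen–Loève basis | at least $(1-o(1))L^2(8\ln T)^{-\eta}$, for every regressor |
| $L^2[0,1]$ | Karhunen–Loève basis | $\mathcal O(1/T)$, for some regressor |
| $C[0,1]$ | Schauder basis | $\mathcal O(1/T)$, for some regressor |

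The second row shows the role of joint continuity. The third shows that (A3) cannot be removed from Theorems 3.1(i) and 3.2.

## 5 Proofs

### 5.1 Intermediary results

The letter $K$ denotes universal constants. The Hilbert–Schmidt and nuclear norms are written $\|\cdot\|_{HS}$ and $\|\cdot\|_1$. For $h\ge0$, set
$$p_x(h):=\mathbb P\Big(\min_{t\in[0,1]}\|X_t-x\|\le h\Big).$$
As $h\downarrow0$, $p_x(h)$ decreases to $p_x(0)$, the probability of hitting $x$ during $[0,1]$. Lemma 5.1 reduces the statistical problem to these probabilities by standard arguments.

**Lemma 5.1** *For every regressor and every $x\in\mathcal E$:*

*(a) $\liminf_{T\to\infty}TR_T(x)\ge1/(40e\,p_x(0))$, with $1/0=\infty$.*

*(b) If $Lh^\eta\le1$, then $R_T(x)\ge L^2h^{2\eta}(1-(T+1)p_x(h))$, even without noise.*

*(c) If $X$ is 1-dependent, then $R_T(x)\le12/(Tp_x(0))$ for $T\ge1$.*

*(d) If (H2) holds at $x$, then $p_x(0)\ge\beta_1^2/(\beta_2^2+2\int_0^\infty g_0)$.*

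For a stationary process $Z$ in a Hilbert space, put $\sigma(t)^2:=\mathbb E|Z_t-Z_0|^2$. Let $\mathcal N_Z(\alpha)$ be the least number of closed balls of radius $\alpha$ covering $[0,1]$ for the pseudo-metric $\sigma(t-s)$, and set
$$J_Z(\alpha):=\int_0^\alpha\sqrt{\ln\mathcal N_Z(y)}\,dy.$$
We use Fernique's theorem (Ledoux and Talagrand (1991), Chapter 13): every real centred stationary Gaussian process $G$ with continuous paths satisfies
$$J_G(\infty)\le K\,\mathbb E\sup_{[0,1]}|G|<\infty.\tag{1}$$

Define the non-increasing function $\chi$ by $\chi(s):=\frac12(s^2-1)-\ln s$ on $(0,1]$ and $\chi:=0$ on $[1,\infty)$. Lemma 5.2 limits how much a random time can shrink a covariance.

**Lemma 5.2** *Let $Z$ be a centred stationary Gaussian process in $\mathbb R^N$ with continuous paths. Suppose that $Q:=\mathrm{Cov}(Z_0)$ has smallest eigenvalue $\lambda_{\min}>0$. Let $\tau$ be any random time in $[0,1]$ and $\Omega_0$ any event of probability $p>0$. Put $\Sigma:=\mathrm{Cov}(Z_\tau\mid\Omega_0)$ and $\Lambda:=1+\ln(1/p)$.*

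*(a) If $\Sigma=0$, then*
$$\operatorname{tr}Q^{1/2}\le K\big(\sqrt{\Lambda\operatorname{tr}Q}+J_Z(\infty)\big).$$

*(b) Let $s_1^2,\dots,s_N^2$ be the eigenvalues of $Q^{-1/2}\Sigma Q^{-1/2}$. For all $\alpha>0$ and $\delta\in(0,1]$,*
$$\sum_{k=1}^N\chi\Big(\sqrt{\delta^2+s_k^2}\Big)\le\ln\frac{5\mathcal N_Z(\alpha)}p+K\,\frac{\alpha\sqrt\Lambda+J_Z(\alpha)}{\delta^2\sqrt{\lambda_{\min}}}.$$

### 5.2 Proofs of the intermediary results

**Proof of Lemma 5.1** Put $b(y):=(1-\|y-x\|^\eta/h^\eta)_+$. The functions $\pm\theta b$ satisfy (A1) when $0\le\theta\le\min(1,Lh^\eta)$.

(a) Let $O$ be an Ornstein–Uhlenbeck process with covariance $e^{-|t|}$, independent of $X$. The noise $\varepsilon_t=b(X_t)O_t$ satisfies (A2).

Let $S$ be the union of the intervals $[i,i+1]$, $0\le i\le\lfloor T\rfloor$, during which $X$ visits $\mathcal B(x,h)$, and let $n_S$ be their number. With $w(t):=(1-\mathrm{dist}(t,S))_+$, the responses under the two hypotheses are
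$$Y_t=b(X_t)(\pm\theta w(t)+O_t),\qquad t\in[0,T].$$
The squared Cameron–Martin norm of $w$ for $O$ is $\frac12\int(w^2+w'^2)\le\frac52n_S$. Conditioning on $X$, we see that for $T\ge1$ the Kullback divergence between the two laws of the data is at most
$$5\theta^2\,\mathbb En_S\le10\theta^2Tp_x(h).$$

Given $q>p_x(0)$, fix $h$ with $p_x(h)\le q$ and take $\theta^2=1/(10Tq)$, which is admissible for large $T$. The divergence is then at most $1$. Every test therefore has maximal error probability at least $1/(4e)$ (Tsybakov (2009), Theorem 2.2). Thus $R_T(x)\ge\theta^2/(4e)$, and we let $q\downarrow p_x(0)$.

(b) Take $\theta=Lh^\eta$ and $\varepsilon=0$. With probability at least $1-(T+1)p_x(h)$, the path avoids the ball during $[0,T]$. The data then coincide under the two hypotheses, and the two squared errors have mean at least $\theta^2$.

(c) Consider the $n=\lfloor(T+1)/2\rfloor$ intervals $[2i,2i+1]\subset[0,T]$. The number $N$ of those in which $X$ hits $x$ is binomial with parameters $n$ and $p_x(0)$. Average $Y$ over the first hitting times in these $N$ intervals, and return $0$ if $N=0$.

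Given $X$, the mean-square error is at most $N^{-1}\sum_{i\in\mathbb Z}e^{-|i|}\le3/N$ if $N\ge1$, and at most $1$ otherwise. The risk is thus at most
$$6\,\mathbb E(N+1)^{-1}\le\frac{6}{(n+1)p_x(0)}\le\frac{12}{Tp_x(0)}.$$

(d) Let $V$ be the time spent in $\mathcal B(x,h)$ during $[0,1]$. By (H2), $\mathbb EV\ge\beta_1\phi(h)$ and $\mathbb EV^2\le(\beta_2^2+2\int g_0)\phi(h)^2$. Use $p_x(h)\ge(\mathbb EV)^2/\mathbb EV^2$ and let $h\to0$. $\square$

**Proof of Lemma 5.2** We drop the index $Z$ and fix $\alpha>0$ and $\delta\in(0,1]$.

*A chain of random shifts.* For $i\ge0$, put $\alpha_i:=2^{-i}\alpha$ and
$$\mathcal A_i:=\{t:|t|\le2^{-i},\ \sigma(t)\le2\alpha_i\}.$$
Some ball of radius $\alpha_i$ meets $[0,2^{-i}]$ in a set of measure at least $2^{-i}/\mathcal N(\alpha_i)$. Subtracting one of its points maps this set into $\mathcal A_i$. Hence $|\mathcal A_i|\ge2^{-i}/\mathcal N(\alpha_i)$.

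Let the $U_i$ be uniform on $\mathcal A_i$, independent of each other and of $(Z,\tau,\Omega_0)$. The sum $V_i:=\sum_{l\ge i}U_l$ lies in $[-2,2]$ and has density at most $1/|\mathcal A_i|$. Let $P$ be the law of $Z$, and let $P_i$ be the law of $Z_{\tau+V_i+\cdot}$ given $\Omega_0$. For measurable $\Phi\ge0$,
$$\int\Phi\,dP_i\le\frac1{p|\mathcal A_i|}\int_{-2}^3\mathbb E\Phi(Z_{s+\cdot})\,ds .$$
By stationarity,
$$P_i\le e^{\ell_i}P,\qquad\ell_i:=\ln\big(5\cdot2^i\mathcal N(\alpha_i)/p\big).\tag{2}$$
Comparison with an integral gives
$$\sum_{i\ge0}\alpha_i\sqrt{\ell_{i+1}}\le K\big(\alpha\sqrt\Lambda+J(\alpha)\big).\tag{3}$$
Let $\Sigma_i$ be the covariance of $Z_0$ under $P_i$. Since $V_i\to0$, dominated convergence yields $\Sigma_i\to\Sigma$.

*The entropy bound.* Let $\mathcal H$ be the closed span in $L^2(P)$ of the coordinates of all the $Z_t$. By (2), there are $m_i\in\mathcal H$ and a bounded operator $C_i\ge0$ such that each $\zeta\in\mathcal H$ has mean $\langle m_i,\zeta\rangle$ and variance $\langle C_i\zeta,\zeta\rangle$ under $P_i$.

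Let $\Pi$ be the orthogonal projection onto a finite dimensional subspace of $\mathcal H$. An orthonormal basis of this subspace is a standard Gaussian vector under $P$. By (2), its law under $P_i$ has Kullback divergence at most $\ell_i$ from the standard Gaussian law. For given mean and covariance, this divergence is smallest for a Gaussian law. Therefore
$$|\Pi m_i|^2+\sum_s(s^2-1-2\ln s)\le2\ell_i,\tag{4}$$
where $s^2$ runs over the eigenvalues of $\Pi C_i\Pi$ on the subspace.

We have $s^2-1-2\ln s\ge(s-1)^2$. As $\Pi$ increases to $\mathrm{Id}$, the operator $(\Pi C_i\Pi)^{1/2}-\Pi$ converges strongly to $C_i^{1/2}-\mathrm{Id}$. Fatou's lemma gives
$$|m_i|^2+\|C_i^{1/2}-\mathrm{Id}\|_{HS}^2\le2\ell_i.\tag{5}$$

*One link of the chain.* Let $(S_t)$ be the commutative group of orthogonal operators induced on $\mathcal H$ by time shifts. Define $A:\mathbb R^N\to\mathcal H$ by $Ay=y^\top Z_0$. Then
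$$A^*A=Q,\qquad A^*C_iA=\Sigma_i,\qquad\|(S_t-\mathrm{Id})A\|_{HS}=\sigma(t).$$

Fix $i$ and write $U=U_i$, $C=C_{i+1}$, $m=m_{i+1}$ and $F=C^{1/2}-\mathrm{Id}$. For $y\in\mathbb R^N$, put $\zeta=Ay$ and $\Delta=S_U\zeta-\zeta$. The matrix $\Sigma_i$ is the covariance of $Z_U$ when $Z$ has law $P_{i+1}$ and is independent of $U$. Conditioning on $U$ gives
$$y^\top\Sigma_iy\le\mathbb E_U\big[\,|C^{1/2}S_U\zeta|^2+\langle m,\Delta\rangle^2\big].$$

We have $C^{1/2}S_U\zeta=(C^{1/2}\zeta+F\Delta)+\Delta$. Moreover $2\langle\zeta,\Delta\rangle+|\Delta|^2=0$, since $S_U$ is an isometry. Expanding the square, we obtain
$$|C^{1/2}S_U\zeta|^2=|C^{1/2}\zeta+F\Delta|^2+2\langle F\Delta,S_U\zeta\rangle .$$
Adding $\delta^2y^\top Qy=|\delta S_U\zeta|^2$ and completing the square yields
$$y^\top(\Sigma_i+\delta^2Q)y\le\mathbb E_U\big[\,|C^{1/2}\zeta+F\Delta|^2+|\delta S_U\zeta+\delta^{-1}F\Delta|^2+\langle m,\Delta\rangle^2\big].$$

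Define $\Gamma:\mathcal H\to\mathcal H\oplus\mathcal H\oplus\mathbb R$ by $\Gamma z=(Fz,\delta^{-1}Fz,\langle m,z\rangle)$. Define two operators from $\mathbb R^N$ into the Hilbert space of square integrable $\mathcal H\oplus\mathcal H\oplus\mathbb R$-valued functions of $U$ by
$$Gy:=(C^{1/2}\zeta,\ \delta S_U\zeta,\ 0),\qquad G'y:=\Gamma(S_U-\mathrm{Id})Ay.$$
We have shown that
$$\Sigma_i+\delta^2Q\le(G+G')^*(G+G'),\qquad G^*G=\Sigma_{i+1}+\delta^2Q.\tag{6}$$

*Upper bound for $\|G'\|_1$.* By (5), $\|\Gamma\|_{HS}\le2\sqrt{\ell_{i+1}}/\delta$. For $\gamma>0$, put
$$H:=\big(\gamma\,\mathrm{Id}+\mathbb E_U(S_U-\mathrm{Id})^*(S_U-\mathrm{Id})\big)^{1/2}.$$
The operators $S_t-\mathrm{Id}$ are normal and commute with $H$. Consequently
$$\mathbb E_U(S_U-\mathrm{Id})H^{-2}(S_U-\mathrm{Id})^*=H^{-2}(H^2-\gamma\,\mathrm{Id})\le\mathrm{Id}.$$

Now factor $G'=[\Gamma(S_U-\mathrm{Id})H^{-1}]\,[HA]$. By the last inequality, the first factor has Hilbert–Schmidt norm at most $\|\Gamma\|_{HS}$. The second satisfies
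$$\|HA\|_{HS}^2=\gamma\operatorname{tr}Q+\mathbb E\sigma(U)^2\le\gamma\operatorname{tr}Q+4\alpha_i^2.$$
Letting $\gamma\to0$, we get
$$\|G'\|_1\le4\alpha_i\sqrt{\ell_{i+1}}/\delta.\tag{7}$$

*Summation.* Let $\Theta$ be a symmetric $N\times N$ matrix, and let $\psi$ be non-decreasing and 1-Lipschitz on $[0,\infty)$. For a covariance matrix $\Sigma'$, set
$$\Psi(\Sigma'):=\operatorname{tr}\psi\big((\Theta(\Sigma'+\delta^2Q)\Theta)^{1/2}\big).$$
The $\ell^1$ distance between the ordered singular values of two matrices is at most the nuclear norm of their difference (Mirsky (1960)). Apply this to $(G+G')\Theta$ and $G\Theta$. With (6) and the monotonicity of eigenvalues, it gives
$$\Psi(\Sigma_i)\le\Psi(\Sigma_{i+1})+\|\Theta\|_{op}\|G'\|_1.$$
Summing over $i$ and using (3) and (7), we obtain
$$\Psi(\Sigma_0)\le\Psi(\Sigma)+K\delta^{-1}\|\Theta\|_{op}\big(\alpha\sqrt\Lambda+J(\alpha)\big).\tag{8}$$

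*Proof of (a).* Take $\Theta=\mathrm{Id}$, $\delta=1$, $\psi(s)=s$ and $\alpha=2\sqrt{\operatorname{tr}Q}$. Then $\mathcal N(\alpha)=1$ and $\ell_0=\ln(5/p)$. Since $\Sigma=0$, we have $\Psi(\Sigma)=\operatorname{tr}Q^{1/2}$. On the other hand, by (5),
$$\Psi(\Sigma_0)=\|(C_0^{1/2}A,A)\|_1\ge\|(A,A)\|_1-\|(C_0^{1/2}-\mathrm{Id})A\|_1\ge\sqrt2\operatorname{tr}Q^{1/2}-\sqrt{2\ell_0\operatorname{tr}Q}.$$
Thus (8) bounds $(\sqrt2-1)\operatorname{tr}Q^{1/2}$ as required.

*Proof of (b).* Take $\Theta=Q^{-1/2}$ and $\psi(s)=-\delta\chi(\max(s,\delta))$. Inequality (4), for $i=0$ and the span of the coordinates of $Z_0$, gives $\Psi(\Sigma_0)\ge-\delta\ell_0$. Insert this in (8) and divide by $\delta$. $\square$

### 5.3 Proofs of the theorems

**Proof of Theorem 3.1** (i) By (A3), and by (1) applied to $t\mapsto X_t(u_0)$, we have $J_X(\infty)<\infty$ for the $L^2$ norm.

Suppose that $p_x(0)>0$. Let $\Omega_0$ be the event that $X$ hits $x$ during $[0,1]$, and let $\tau$ be the first hitting time, with $\tau=0$ outside $\Omega_0$. Apply Lemma 5.2(a) to
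$$Z_t=(\langle X_t,e_k\rangle)_{k\le N}.\tag{9}$$
Since $J_Z\le J_X$ and $\operatorname{tr}Q\le\mathbb E\|X_0\|^2$, the sums $\sum_{k\le N}\sqrt{\lambda_k}$ are bounded in $N$, a contradiction. So $p_x(0)=0$, and Lemma 5.1(a) and (d) give the result.

(ii) *Construction.* Put $N_k:=\max\{l:\lambda_l=\lambda_k\}\ge k$. Define $\rho_k(0)=1$,
$$\rho_k(t):=1-\left(\frac{3N_k}{\ln(1/|t|)}\right)^2\quad\text{for }0<|t|\le e^{-3N_k},$$
and $\rho_k(t)=0$ otherwise. The function $(\ln(1/t))^{-2}$ is concave on $(0,e^{-3}]$, so $\rho_k$ is convex on $[0,\infty)$. By Pólya's criterion it is a correlation function.

Take independent centred stationary Gaussian processes $\xi_k$ with covariances $\rho_k$, and set
$$X_t(u):=\sum_k\sqrt{\lambda_k}\,\xi_k(t)e_k(u).$$
This process has marginal law $\mu$ and is 1-dependent. Each eigenspace is invariant under the group, and $\rho_k$ depends only on $\lambda_k$. Hence the covariance of $X$ is invariant, and (A3) holds.

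*Continuity.* Let $I_j:=\{k:2^j\le N_k<2^{j+1}\}$. This set corresponds to a sum of whole eigenspaces. By transitivity, $\sum_{k\in I_j}e_k(u)^2=|I_j|\le2^{j+1}$ for all $u$. Also $\lambda_k\le\lambda_{2^j}$ on $I_j$.

Consider the process $\sum_{k\in I_j}w_k\xi_k(t)$, indexed by $t\in[0,1]$ and by $w$ in the Euclidean unit ball. Its canonical distance is at most $|w-w'|+K2^j/\ln(1/|t-t'|)$, and its diameter is at most $2$. Its metric entropy at radius $y\le2$ is thus at most $K2^j/y$. By Dudley's theorem it has a continuous version, with expected supremum at most $K2^{j/2}$. The Cauchy–Schwarz inequality gives
$$\mathbb E\sup_{t\in[0,1],\,u\in M}\Big|\sum_{k\in I_j}\sqrt{\lambda_k}\,\xi_k(t)e_k(u)\Big|\le K2^j\sqrt{\lambda_{2^j}}.$$
These bounds are summable by Cauchy condensation, so $X$ is jointly continuous.

*Verification of (H2).* Let $\|\cdot\|$ be any continuous semi-norm and put $\phi(h):=\mathbb P(\|X_0\|\le h)>0$. The Cameron–Martin formula and Anderson's inequality give
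$$e^{-1/2}\phi(h)\le\mathbb P(X_0\in\mathcal B(x,h))\le\phi(h),\qquad x\in\mathcal C.\tag{10}$$

For $t\ge1$, $X_0$ and $X_t$ are independent. Fix $t\in(0,1)$ and put $z:=\frac13\ln(1/t)$. Then $\rho_k:=\rho_k(t)$ vanishes for $k>z$, and $1-\rho_k\ge(k/z)^2$ for $k\le z$.

The density of $(\xi_k(0),\xi_k(t))$ is at most $\sqrt{(1+\rho_k)/(1-\rho_k)}$ times the density of two independent $N(0,1+\rho_k)$ variables. The product of these factors is at most
$$\prod_{k\le z}\frac{\sqrt2z}k\le e^{\sqrt2z}\le t^{-1/2}.$$
Therefore, with $X':=\sum_k\sqrt{\lambda_k(1+\rho_k)}\,g_ke_k$,
$$\mathbb P(X_0,X_t\in\mathcal B(x,h))\le t^{-1/2}\,\mathbb P(X'\in\mathcal B(x,h))^2\le t^{-1/2}\phi(h)^2.$$
The last step is Anderson's inequality, since $X'$ has the law of $X_0$ plus an independent vector.

Both terms of the difference in (H2) thus lie in $[0,t^{-1/2}\phi(h)^2]$, which proves (H2). Lemma 5.1(c) and (d) give the uniform rate. $\square$

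**Proof of Theorem 3.2** Put
$$I:=\frac12\int_0^\infty\ln(1+cy^{-a})\,dy=\frac{\pi c^{1/a}}{2\sin(\pi/a)}.$$
For small $h$, define the real number $n$ by $h^2=(2I/a)n^{1-a}$. Then $Dh^{-2/(a-1)}=(1-1/a)In$.

(i) We claim that, as $h\to0$,
$$\ln\big(1/p_x(h)\big)\ge(1-o(1))\,Dh^{-2/(a-1)}.\tag{11}$$
It suffices to consider those $h$ for which $p:=p_x(h)$ satisfies $\ln(1/p)\le In$.

Fix $\kappa,\theta>0$ and $\delta\in(0,1]$. Apply Lemma 5.2(b) to (9), with $N=\lfloor\kappa n\rfloor$ and $\alpha=\theta/\sqrt n$. Here $\Omega_0$ is the event that $X$ visits $\mathcal B(x,h)$ during $[0,1]$, and $\tau$ is the first time of visit.

As before, $J_X(\infty)<\infty$. Hence
$$J_Z(\alpha)\le J_X(\alpha)=o(1),\qquad\ln\mathcal N_Z(\alpha)\le J_X(\alpha)^2/\alpha^2=o(n).$$
Moreover $\alpha\sqrt\Lambda\le\theta\sqrt I+o(1)$. Since $a\le2$, we also have $\lambda_N^{-1/2}=\mathcal O(n)$. Thus, for a constant $c_\kappa$ depending only on $\kappa$, $a$ and $c$,
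$$\sum_{k\le N}\chi\Big(\sqrt{\delta^2+s_k^2}\Big)\le\ln(1/p)+c_\kappa\theta\delta^{-2}n+o(n).\tag{12}$$

Order the $s_k$ increasingly. On $\Omega_0$, $Z_\tau$ lies in a fixed ball of radius $h$. The trace rearrangement inequality then gives
$$\sum_{k\le N}\lambda_ks_k^2\le\operatorname{tr}\big(Q\cdot Q^{-1/2}\Sigma Q^{-1/2}\big)=\operatorname{tr}\Sigma\le h^2.\tag{13}$$

For $v\ge0$, we have $\min_{s>0}(\chi(s)+vs^2/2)=\frac12\ln(1+v)$. It follows that
$$\chi\big(\sqrt{\delta^2+s^2}\big)+\frac{vs^2}2\ \ge\ f_\delta(v):=\frac12\big(\ln(1+v)-v\delta^2\big)_+.$$
Take $s=s_k$ and $v=n^a\lambda_k$, and sum over $k$. By (12), (13) and $n^ah^2/2=In/a$,
$$\frac1n\sum_{k\le N}f_\delta(n^a\lambda_k)\le\frac{\ln(1/p)}n+\frac Ia+c_\kappa\theta\delta^{-2}+o(1).$$

By Fatou's lemma, the lower limit of the left side is at least $\int_0^\kappa f_\delta(cy^{-a})\,dy$. Let $\theta\to0$, then $\delta\to0$, then $\kappa\to\infty$. We obtain $\liminf n^{-1}\ln(1/p)\ge I-I/a$, which is (11).

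For $\gamma\in(0,1)$, (11) gives $(T+1)p_x((1-\gamma)h_T)\to0$. Lemma 5.1(b) now proves (i).

(ii) By dominated convergence, as $n\to\infty$,
$$-\ln\mathbb E\exp\big(-n^a\|X_0\|^2/2\big)=\frac12\sum_k\ln(1+n^a\lambda_k)\sim In.$$
We use de Bruijn's Tauberian theorem (Bingham *et al.* (1987), Theorem 4.12.9). For a random variable $V\ge0$, it states that $-\ln\mathbb P(V\le y)\sim Dy^{-1/(a-1)}$ as $y\to0$ if and only if
$$-\ln\mathbb Ee^{-sV}\sim a\big(D/(a-1)\big)^{1-1/a}s^{1/a}\qquad(s\to\infty).$$
For our $D$, the right side equals $I(2s)^{1/a}$. With (10), this gives
$$-\ln\mathbb P(X_0\in\mathcal B(x,h))\sim Dh^{-2/(a-1)}.$$

Let $N_T$ be the number of observations averaged in $\tilde r_T$. The last equivalence shows that $\mathbb EN_T\ge T^{c'}$ for some $c'>0$ and all large $T$. Summability of the maximal correlations gives $\mathrm{Var}\,N_T=\mathcal O(\mathbb EN_T)$. By Chebyshev's inequality, $\mathbb E(N_T+1)^{-1}=\mathcal O(T^{-c'})$.

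Given $X$ with $N_T\ge1$, the bias is at most $L(1+\gamma)^\eta h_T^\eta$ and the variance is at most $3/N_T$. If $N_T=0$, the error is at most $1$. The risk is therefore at most $L^2(1+\gamma)^{2\eta}h_T^{2\eta}+\mathcal O(T^{-c'})$. $\square$

**Proof of Theorem 3.3** Below, $f$ ranges over the unit ball of $\mathcal E^*$. Put
$$u_n:=\sup_f\sum_{k\ge n}|f(v_k)|,\qquad d_n:=\Big(\mathbb E\Big\|\sum_{k\ge n}g_kv_k\Big\|_{\mathcal E}^2\Big)^{1/2}.$$
We have $d_n\to0$, and (a) is equivalent to $u_n\to0$. Clearly (b) implies (c).

*(c) implies (a).* By Lemma 5.1(a), $p_x(0)>0$. Fix $f$ and a finite set $\mathcal I$ of indices $k\ge n$ with $f(v_k)\ne0$. Set
$$Z_t=(f(v_k)\xi_k(t))_{k\in\mathcal I},\qquad G_t=\sum_{k\in\mathcal I}f(v_k)\xi_k(t).$$
The scores are continuous linear functionals of $X_t$, so $Z_t$ takes a deterministic value when $X_t=x$. By independence, $Z$ and $G$ define the same pseudo-metric, and $\operatorname{tr}Q=\mathbb EG_0^2$. Lemma 5.2(a) and (1) yield
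$$\sum_{k\in\mathcal I}|f(v_k)|\le K\sqrt{1+\ln(1/p_x(0))}\ \mathbb E\sup_{[0,1]}|G|.$$

Now $G_t$ is the conditional expectation of $f(X_t)$ given the processes $\xi_k$, $k\in\mathcal I$, and $\mathbb E|G_t|\le d_n$. A grid of step $1/q$ and Jensen's inequality give
$$\mathbb E\sup_{[0,1]}|G|\le(q+1)d_n+\mathbb E\sup_{s,t\in[0,1],\,|s-t|\le1/q}\|X_s-X_t\|_{\mathcal E}.$$
This bound does not depend on $f$ or $\mathcal I$. Let $n\to\infty$ and then $q\to\infty$. Since $\sup_{[0,1]}\|X_t\|_{\mathcal E}$ is integrable, dominated convergence gives $u_n\to0$.

*(a) implies (b): construction.* We adapt the nested interval method for lacunary series (see Kahane *et al.* (1963)). Partition the positive integers into infinite sets $\mathcal P_1,\mathcal P_2,\dots$. For $j\in\mathcal P_k$, write $k(j)=k$, and let $m(j)\ge1$ and $j^+$ be the rank and the successor of $j$ in $\mathcal P_k$.

Let $W_j,W_j'$, $j\ge1$, be independent continuous centred Gaussian processes with stationary covariance $(1-|t|)_+$. For frequencies $\omega_j$ to be chosen, put
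$$\zeta_j(t):=W_j(t)\cos\omega_jt+W_j'(t)\sin\omega_jt,\qquad\xi_k:=\sum_{j\in\mathcal P_k}2^{-m(j)/2}\zeta_j.$$
The $\xi_k$ are independent, stationary and 1-dependent, with variance one.

Choose a decreasing sequence $\delta_j>0$ such that
$$\sum_j\delta_j\le\frac1{10},\qquad2^{m(j^+)/2}\cdot2\delta_j\le2^{-j^+}.\tag{14}$$
Let $F_j$ be the event that the moduli of continuity on $[0,1]$, at scale $4\pi/\omega_j$, of $\zeta_1,\dots,\zeta_{j-1},W_j,W_j'$ have sum at most $\delta_j$. These processes do not involve $\omega_j$. We can therefore choose the frequencies inductively so that $\omega_1\ge4\pi$, $\omega_{j+1}\ge2\omega_j$ and $\mathbb P(F_j)\ge1-\delta_j$.

*Continuity.* This step concerns almost sure unconditional convergence of Gaussian series, for which see Kwapień and Tarieladze (2003) and Kvaratskhelia (2014). We give a direct argument.

Put $a_j(t):=(W_j(t)^2+W_j'(t)^2)^{1/2}$. On $[0,1]$,
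$$|\xi_k|\le M_k:=\sum_{j\in\mathcal P_k}2^{-m(j)/2}\sup_{[0,1]}a_j.$$
The $M_k$ are independent and identically distributed. By Gaussian concentration, they are stochastically dominated by $K(1+|g_k|)$. Symmetrisation and then the Sudakov–Fernique inequality give, for $N\ge n$,
$$\mathbb E\sup_f\sum_{k=n}^NM_k|f(v_k)|\le K\Big(u_n+\mathbb E\sup_f\sum_{k=n}^Ng_k|f(v_k)|\Big)\le K(u_n+d_n).$$
Hence $\sup_f\sum_{k\ge n}M_k|f(v_k)|$ decreases to $0$ almost surely. The series $X_t=\sum\xi_k(t)v_k$ thus converges uniformly on $[0,1]$, and by stationarity on every bounded interval. It defines a regressor.

*Hitting a point of $\mathcal C$.* Let $x=\sum x_kv_k$ with $\sum x_k^2\le1$. Write $\xi_k^{(j)}$ for the part of the series $\xi_k$ with indices at most $j$. Starting from $t_0=0$, we define times $t_j$ recursively. At step $j$, with $k=k(j)$, put
$$y_j:=2^{m(j)/2}\big(x_k-\xi_k^{(j-1)}(t_{j-1})\big).$$
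The step *succeeds* if $|y_j|\le a_j(t_{j-1})$. In that case, let $t_j$ be the first $t\ge t_{j-1}$ such that
$$W_j(t_{j-1})\cos\omega_jt+W_j'(t_{j-1})\sin\omega_jt=y_j.$$
Otherwise let $t_j=t_{j-1}$. In both cases $t_j-t_{j-1}\le2\pi/\omega_j$. So $t_j$ increases to a limit $t_\infty\le1$, and $t_\infty-t_j\le4\pi/\omega_{j+1}$.

Suppose that step $j$ succeeds and that $F_j$ and $F_{j+1}$ hold. The event $F_j$ gives $|\xi_k^{(j)}(t_j)-x_k|\le\delta_j$. The event $F_{j+1}$ then gives
$$|\xi_k^{(j)}(t)-x_k|\le2\delta_j,\qquad t\in[t_j,t_\infty].\tag{15}$$
By (14), it follows that $|y_{j^+}|\le2^{-j^+}$.

The time $t_{j-1}$ depends only on $(W_i,W_i')_{i<j}$. The variables $a_j(t_{j-1})$ are therefore independent, with tail $e^{-y^2/2}$. Consider the event that, for all $j$,
$$a_j(t_{j-1})\ge\sqrt2\,|x_{k(j)}|\ \text{ if }m(j)=1,\qquad a_j(t_{j-1})\ge2^{-j}\ \text{ if }m(j)\ge2.$$
Its probability is at least $\exp(-1-\frac12\sum_{j\ge2}4^{-j})>0.35$. Its intersection with all the $F_j$ has probability at least $1/4$.

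On this intersection every step succeeds, by induction. Letting $j\to\infty$ along $\mathcal P_k$ in (15) gives $\xi_k(t_\infty)=x_k$ for all $k$, that is, $X_{t_\infty}=x$. Hence $p_x(0)\ge1/4$ on $\mathcal C$, and Lemma 5.1(c) proves (b). $\square$

## References

- Asadi, A. R., Abbe, E. and Verdú, S. (2018). Chaining mutual information and tightening generalization bounds. *Adv. Neural Inf. Process. Syst.*, **31**.
- Audibert, J.-Y. and Bousquet, O. (2007). Combining PAC-Bayesian and generic chaining bounds. *J. Mach. Learn. Res.*, **8**, 863–889.
- Bachmayr, M., Cohen, A. and Migliorati, G. (2018). Representations of Gaussian random fields and approximation of elliptic PDEs with lognormal coefficients. *J. Fourier Anal. Appl.*, **24**, 621–649. Numbering as in arXiv:1603.05559.
- Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). *Regular variation*. Cambridge Univ. Press.
- Blanke, D. and Bosq, D. (2000). A family of minimax rates for density estimators in continuous time. *Stochastic Anal. Appl.*, **18**, 871–900.
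- Bosq, D. (1997). Parametric rates of nonparametric estimators and predictors for continuous time processes. *Ann. Statist.*, **25**(3), 982–1000.
- Castellana, J. V. and Leadbetter, M. R. (1986). On smoothed probability density estimation for stationary processes. *Stochastic Process. Appl.*, **21**(2), 179–193.
- Chesneau, C. and Maillot, B. (2013). Super-optimal rate of convergence in non-parametric estimation for functional valued processes. Preprint hal-00850123.
- Chowdhury, J. and Chaudhuri, P. (2016). Convergence rates for kernel regression in infinite dimensional spaces. arXiv:1610.09957.
- Kahane, J.-P., Weiss, M. and Weiss, G. (1963). On lacunary power series. *Ark. Mat.*, **5**, 1–26.
- Kvaratskhelia, V. V. (2014). Unconditional convergence of functional series in problems of probability theory. *J. Math. Sci.*, **200**(2), 143–294.
- Kwapień, S. and Tarieladze, V. (2003). On a.s. unconditional convergence of random series in Banach spaces. In *Stochastic inequalities and applications*. Birkhäuser, Basel.
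- Ledoux, M. and Talagrand, M. (1991). *Probability in Banach spaces*. Springer, Berlin.
- Maillot, B. and Chesneau, C. (2021). Generalized regression estimation for continuous time processes with values in functional spaces. *Comment. Math. Univ. Carolin.*, **62**(4), 461–481.
- Mas, A. (2012). Lower bound in regression for functional data by representation of small ball probabilities. *Electron. J. Stat.*, **6**, 1745–1778.
- Mirsky, L. (1960). Symmetric gauge functions and unitarily invariant norms. *Quart. J. Math.*, **11**, 50–59.
- Nualart, E. and Viens, F. (2013). Hitting probabilities for general Gaussian processes. arXiv:1305.1758.
- Tsybakov, A. B. (2009). *Introduction to nonparametric estimation*. Springer, New York.
- Widom, H. (1963). Asymptotic behavior of the eigenvalues of certain integral equations. *Trans. Amer. Math. Soc.*, **109**, 278–295.
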